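# The Approximability of Cardinality Bundling with Repeat Purchases

Claude

*Autonomous unpublished manuscript*

## Abstract

A vendor who prices bundles by size can rarely stop a consumer from buying several small bundles in place of a large one. When each consumer is limited to one bundle and reservation prices satisfy the Spence-Mirrlees Single Crossing Property (SCP), Wu, Tawarmalani and Kannan (2019) find optimal prices in linear time. We remove the limit.

Consider $I$ consumers satisfying SCP, $J$ bundle sizes, and nondecreasing subadditive costs, and let $N=\max\{I,J\}$. We show that $k$ bundles earn an $\Omega(\min\{1,\sqrt k/\log I\})$ share of the optimal profit. For $2\le r\le\log N$, this gives an $r$-approximation in time $N^{O((\log N/r)^2)}$. We also obtain a quasi-polynomial approximation scheme. Assuming the randomized Gap Exponential Time Hypothesis, we prove that the exponent $(\log N/r)^2$ is optimal up to a constant for $r$ up to a small multiple of $\log N$, even with constant marginal cost. Under that hypothesis no polynomial-time algorithm has ratio $o(\log I)$, although a single bundle already achieves $1+\ln I$.

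These hard instances have nonconcave reservation prices and thin margins. Thin margins are essential: for fixed $\epsilon$, a polynomial-time algorithm matches the profit of every menu up to $\epsilon$ times its revenue. Exact optimization is strongly NP-hard even with SCP, concave reservation prices, and zero cost.

## 1 Introduction

Prices that depend only on quantity are among the oldest tools of price discrimination. Their theory, as in Spence (1980), usually rests on two assumptions. Consumers are ordered by the Single Crossing Property (SCP), and each consumer selects one entry from the price list. Hitt and Chen (2005) brought both assumptions to *cardinality bundling* (CB), in which the price of a bundle depends on how many goods it contains. Wu et al. (2019) solved that model. With $I$ consumers and $J$ sizes, it reduces to a linear program that can be solved in $O(IJ)$ time, whether or not willingness-to-pay (WTP) is concave.

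The second assumption requires the vendor to monitor purchases. A shopper can take two six-packs in place of a twelve-pack, and a buyer of tickets or prepaid credits can return for more. The effective price schedule is then subadditive. This links the price of a large bundle to every combination of smaller ones. We ask how much of the tractability provided by SCP survives.

Several papers consider such purchases. Alger (1999) analyzes multiple and joint purchases with two consumer types. Chu et al. (2011) study CB with decreasing unit prices, which is sufficient for subadditivity. Wu et al. (2019) note that allocations remain monotone in type when several bundles may be bought, referring to a working paper (Wu et al., 2014) that we know only through that citation. Briest et al. (2010) and Chawla et al. (2019) study repeat purchases of lotteries over heterogeneous goods. For heterogeneous goods, Chalermsook et al. (2013) prove trade-offs between running time and approximation ratio, using unordered consumers who want different sets of items. In our model there is one quantity and one ordered family of consumers. Section 3.1 reviews the closest approximation algorithms.

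Our main result determines the trade-off between time and profit under SCP, for nondecreasing subadditive costs. Let $N=\max\{I,J\}$. Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), the time needed to earn a $1/r$ share of the optimal profit is

$$N^{\Theta\left((\log N/r)^2\right)}$$

for $r$ between $2$ and a small multiple of $\log N$ (Theorems 6 and 9). The upper bound is unconditional and comes from a bound on the profit of short menus (Theorem 5). The two ends of the trade-off are far apart. Quasi-polynomial time suffices to earn 99% of the optimum. Yet, under Gap-ETH, polynomial time improves on the worst-case guarantee of a *single bundle* by at most a constant factor.

The lower bound uses nonconcave WTP and margins that are small relative to prices. Section 3 shows that the second feature is necessary, by giving a polynomial-time scheme whose error is a small fraction of revenue. It also shows that exact optimization is strongly NP-hard under the original assumptions of Hitt and Chen (2005), SCP and concavity, even at zero cost.

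## 2 CB with Repeat Purchases: Model & Analysis

Consumer $i\in\{1,\dots,I\}$ has WTP $w_{ij}$ for $j$ goods, where $0=w_{i0}\le\dots\le w_{iJ}$. We set $w_{ij}=w_{iJ}$ for $j>J$. *SCP* means that $w_{i+1,j}-w_{ij}$ is nondecreasing in $j$, and hence nonnegative.

A bundle of size $j$ costs the vendor $c_j$. Throughout, we assume that $0=c_0\le\dots\le c_J$ and that $c_{j+j'}\le c_j+c_{j'}$ whenever $j+j'\le J$. This covers constant marginal cost, with or without a fixed cost per bundle. The input lists all $w_{ij}$ and $c_j$ as rational numbers. Our upper bounds on running time omit a factor polynomial in the input length, and $\log$ is to base 2.

An *offer* is a pair $(j,p)$ with $1\le j\le J$ and $p>0$. Its *margin* is $p-c_j$. A *menu* $M$ is a finite set of offers, and a *basket* is a finite, possibly empty, multiset of them. The size $y(B)$, price $p(B)$ and margin $\pi(B)$ of a basket are sums over its offers. Consumer $i$ buys a basket that maximizes her surplus

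$$u_i(B)=w_{i,y(B)}-p(B),$$

and breaks ties in favor of the larger margin. Let $\Pi(M)$ and $R(M)$ be the resulting profit and revenue, and let $\Pi^*=\sup_M\Pi(M)$. We call this problem CBR. An *$r$-approximation* is a menu with $\Pi(M)\ge\Pi^*/r$.

**Example 1** *Let $I=2$ and $J=3$, with zero costs and the WTP in Table 1. If consumers may buy only one bundle, the offers $(2,4)$ and $(3,10)$ earn 14. With repeat purchases, Consumer 2 can duplicate any basket bought by Consumer 1. The optimum falls to 12, attained by $(2,4)$ and $(3,8)$. Requiring decreasing unit prices lowers it further, to 10.*

Table 1: WTP for Example 1

| Size | Consumer 1 | Consumer 2 |
|---|---|---|
| 1 | 0 | 0 |
| 2 | 4 | 4 |
| 3 | 4 | 10 |

### 2.1 Properties of Near-Optimal Menus

All proofs appear in the appendix. We first observe that the vendor can sell each chosen basket as one bundle.

**Lemma 2** *Let $B_i$ be the basket that Consumer $i$ buys from a menu, and let $u_i=u_i(B_i)$. For nonempty $B_i$, let $o_i=(\min\{y(B_i),J\},\,p(B_i))$. Then $u_i(o_i)=u_i$ and $\pi(o_i)\ge\pi(B_i)$. No basket of these offers, at the same or higher prices, gives Consumer $i$ a surplus above $u_i$.*

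Let $M^\epsilon$ be obtained from $M$ by lowering each price by $\epsilon$ times its margin. The next lemma is a version of the discounting argument attributed to Nisan (see Chawla et al., 2007; Balcan et al., 2008).

**Lemma 3** *Let $0<\epsilon<1$, and suppose Consumer $i$ buys $B$ from $M^\epsilon$. If $o\in M$ satisfies $u_i(o)\ge u_i(B)-\Delta$ at the prices of $M$, then the vendor earns at least $(1-\epsilon)(\pi(o)-\Delta/\epsilon)$ from her under $M^\epsilon$.*

Write $\sigma_i=\max_{0\le j\le J}(w_{ij}-c_j)$, $\sigma=\max_i\sigma_i$, and $W=\sum_i\sigma_i$. Lemma 2 gives $\Pi^*\le W$. We assume $\sigma>0$, since otherwise the empty menu is optimal. Let $H_I=1+\frac12+\dots+\frac1I$. The usual single-price argument (e.g., Guruswami et al., 2005) gives a benchmark.

**Proposition 4** *One can compute a single offer that earns at least $\sigma$. Under SCP, one can compute a single offer that earns at least $W/H_I$.*

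**Theorem 5** *Assume SCP.*

*(a) For $0<\epsilon\le1/12$, some menu with $O(\epsilon^{-5}\log^2(I/\epsilon))$ offers earns at least $(1-6\epsilon)\Pi^*$.*

*(b) There is an absolute constant $\kappa>0$ such that, for every $k\ge1$, some menu with at most $k$ offers earns at least*
$$\min\left\{\frac12,\ \frac{\kappa\sqrt k}{\log 2I}\right\}\Pi^*.$$

The idea is that two consumers can share an offer if they have nearly equal margins *and* nearly equal surpluses. Let $\rho=W/\Pi^*$. There are about $\log I$ relevant margins, and each occurs with about $\rho$ relevant surpluses. If $\rho$ is small, few offers are needed. If $\rho$ is large, the single offer of Proposition 4 does well. Balancing these cases produces the square root.

### 2.2 A Solution Approach

Apart from the offer of Proposition 4, the menus in Theorem 5 have margins on a known grid. We can therefore enumerate them.

**Theorem 6** *Assume SCP. For $2\le r\le\log N$, an $r$-approximation to CBR can be found in time $N^{O((\log N/r)^2)}$. For every fixed $r>1$, one can be found in time $N^{O(\log^2N)}$, where the constant depends on $r$.*

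### 2.3 Optimality of the Approach

We now encode independent sets as menus. Fix positive integers $m$ and $T$, and let $n=mT$. Let $G$ be a graph whose vertices are distinct integers in $[1,V]$, divided into groups $1,\dots,n$. Let $\alpha$ be the largest size of an independent set with at most one vertex in each group.

#### 2.3.1 Bundle Sizes

Index $k\in\{1,\dots,n\}$ has *level* $t(k)=\lceil k/m\rceil-1$. Define

$$h_1=m,\qquad h_{k+1}=h_k+2^{t(k)},\qquad \mu_k=4^{t(k)},\qquad U_k=\mu_1+\dots+\mu_k.$$

*Window* $k$ is the interval $[h_k,h_{k+1})$. The $m$ windows of level $t$ partition $[m2^t,m2^{t+1})$.

Let $Z=m2^TV^4$, and assign to vertex $v$ the integer

$$g_v=Z^4+v^4Z^3+v^3Z^2+v^2Z+v.$$

A vector $z$ of nonnegative integers, indexed by the vertices, has *mass* $|z|=\sum_vz_v$ and *size* $g(z)=\sum_vz_vg_v$. The next lemma is the neighborliness of the moment curve (Gale, 1963), written in base $Z$.

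**Lemma 7** *If $|z|<m2^T$, then $\lfloor g(z)/Z^4\rfloor=|z|$. If, in addition, $z$ has at most two nonzero entries, then no other nonnegative integer vector has size $g(z)$.*

Call $g(z)$ *useful* if $m\le|z|<m2^T$ and the support of $z$ is either a single vertex or an edge of $G$. By Lemma 7, a useful size determines its support and its mass. Its window and level are those of its mass. A useful size in window $k$ is *premium* if its support is an edge or a vertex of group $k$.

#### 2.3.2 Consumers

For each $x\in\{1,\dots,n\}$ there are $4^T/\mu_x$ consumers of *type* $x$. Set $s_x(0)=0$. For a useful size $a$ in window $k$, set

$$s_x(a)=U_x-|U_x-U_k|+\mu_k\cdot\mathbf 1[a\text{ is premium}].\tag{1}$$

Let $\langle j\rangle$ be the largest useful size not exceeding $j$, or $0$ if there is none. Take any $J\ge m2^TZ^4$, put $c=3U_n$, and define

$$c_j=cj,\qquad w_{xj}=c\langle j\rangle+s_x(\langle j\rangle).\tag{2}$$

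**Proposition 8** *The WTP in (2) is nondecreasing and satisfies SCP. Moreover,*
$$\alpha\ \le\ 4^{-T}\,\Pi^*\ \le\ \alpha+23m^2.$$

Repeat purchases act twice here. Once any bundle is sold, its multiples give higher types a cheap way to reach their own windows. The vendor can then charge type $x$ little more than $\mu_x$, and can charge that much only by selling her a premium size in window $x$. So he must choose a vertex for each type separately. Second, if he chooses two adjacent vertices, the two bundles combine into cheap premium sizes for all much higher types.

#### 2.3.3 The Lower Bound

We use the following form of **Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017). There are constants $\delta,\gamma>0$ such that no randomized algorithm with running time $O(2^{\gamma Q})$ and error probability at most $1/3$ distinguishes satisfiable 3-CNF formulas with $Q$ clauses from those in which every assignment violates at least $\delta Q$ clauses.

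**Theorem 9** *Assume Gap-ETH. There is a constant $\eta>0$ with the following property. Let $r(N)$ be nondecreasing and computable in time polynomial in $N$, with $1\le r(N)\le\eta\log N$ for all large $N$. Then no algorithm finds an $r(N)$-approximation to CBR in time*
$$O\left(N^{\eta(\log N/r(N))^2}\right).$$
*This holds for instances with SCP, constant marginal cost, and integer data bounded by a polynomial in $N$.*

**Corollary 10** *Under SCP, for every fixed $\beta>0$, the ratio $\max\{2,\beta\log 2I\}$ is achievable in polynomial time. Assuming Gap-ETH, no ratio $o(\log I)$ is.*

An NP-hardness proof cannot be expected in place of Theorem 9. By Theorem 6, NP-hardness of any constant-factor approximation under SCP would place NP in quasi-polynomial time.

## 3 Wide-Margin Case: Analysis

In the instances of Section 2.3, almost all revenue goes to cover cost. We now consider markets where profit is a substantial share of revenue, as it is for information goods.

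### 3.1 Prior Related Work

Chen et al. (2019) sell versions of a machine learning model at monotone subadditive prices, to buyers who each want one specified version. They prove hardness and obtain half the optimal revenue by imposing decreasing unit prices. Wu et al. (2026) give an additive approximation for a different model of arbitrage-free data sales.

Chawla et al. (2022) prove strong NP-hardness and give a polynomial-time approximation scheme (PTAS) for pricing totally ordered items at zero cost. Their buyers value only the best item purchased, so small items never add up to a large one. We borrow their idea of separating price scales. In our setting cheap offers affect every higher scale through their multiples, and we show that one offer summarizes this effect.

### 3.2 Hardness and Approximation

**Theorem 11** *CBR is strongly NP-hard even when costs are zero, SCP holds, and every WTP is concave with increments in $\{0,5,6,7\}$.*

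We next describe an algorithm that needs neither SCP nor concavity. Let $1/\epsilon\ge2$ be an integer. The *price grid* starts at $\epsilon\sigma/I$, increases by factors of $1+\epsilon^2$, and ends at its first term that is at least $\max_iw_{iJ}$. Let $L$ be the least integer with $(1+\epsilon^2)^L\ge\epsilon^{-2}$. Divide the grid into consecutive runs of $L$ prices. For a *shift* $\ell\in\{0,\dots,1/\epsilon-1\}$, delete the runs whose index is congruent to $\ell$ modulo $1/\epsilon$. The remaining maximal intervals are *bands*. Each price in a band is at most $\epsilon^2$ times every price in a higher band.

A menu is *admissible* if its prices lie in bands, each band has at most $L/\epsilon^2$ offers, and every offer satisfies $\pi(o)\ge\epsilon p(o)$. The *reference offer* of a band is the offer of lowest unit price among all lower bands, if there is one. Ties are broken in a fixed order.

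Consumer $i$ *accepts* an offer $o$ if $u_i(o)\ge u_i(B)-\epsilon^2p(o)$ for every basket $B$ made from the offers in the band of $o$ and the reference offer of that band. Her *credit* in a band is the maximum of $0$ and the values $\pi(o)-4\epsilon p(o)$ over the offers she accepts there.

The algorithm finds a shift and an admissible menu $A$ of maximum total credit. It returns the better of $A^\epsilon$ and the first offer of Proposition 4.

**Theorem 12** *For fixed $\epsilon$, this algorithm runs in polynomial time. Its profit is at least $\Pi(M)-10\epsilon R(M)$ for every menu $M$. In particular, CBR has a PTAS when costs are zero, and more generally when an optimal menu earns at least a fixed share of its revenue as profit.*

## 4 Conclusion

The tractability of cardinality bundling under SCP depends on limiting each consumer to one bundle. Without that limit, SCP still guarantees that $O(\log^2I)$ bundles come within any fixed fraction of the optimal profit. Under Gap-ETH, however, enumerating short menus is the best one can do in the worst case, up to a constant in the exponent. Vendors with wide margins escape this obstacle to approximation, although their exact problem remains hard. We leave open whether concave WTP with SCP admits a PTAS when margins are thin.

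## Appendix

## A Proofs

### A.1 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** The offer $o_i$ has the same value and price as $B_i$. Its cost is no larger, because costs are nondecreasing and subadditive. In any basket of these offers, replace each $o_l$ by $B_l$. The result is a basket of the original menu with no smaller size and no higher price. Its surplus to Consumer $i$ is at most $u_i$. ■

**Proof of Lemma 3.** Evaluate surpluses and margins at the prices of $M$. Optimality of $B$ under $M^\epsilon$ gives $u_i(B)+\epsilon\pi(B)\ge u_i(o)+\epsilon\pi(o)$. Hence $\pi(B)\ge\pi(o)-\Delta/\epsilon$, and the vendor earns $(1-\epsilon)\pi(B)$. ■

### A.2 Proof of Proposition 4

**Proof.** For $\sigma_i>0$, offer a size $j$ that attains $\sigma_i$ at price $w_{ij}$. Every consumer $l$ with $w_{lj}\ge w_{ij}$ buys at least one copy, and each copy earns $\sigma_i$. This proves the first claim. Under SCP, Consumers $i,\dots,I$ all buy. So the best of these offers earns at least $P=\max_i(I-i+1)\sigma_i$, and $W\le\sum_iP/(I-i+1)=PH_I$. ■

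### A.3 Proof of Theorem 5

**Proof.** By Proposition 4, $\sigma\le\Pi^*$ and $\rho=W/\Pi^*\in[1,H_I]$. Take a menu with profit at least $(1-\epsilon)\Pi^*$. Apply Lemma 2 and write $\pi_i=\pi(o_i)$, with $\pi_i=0$ for consumers who buy nothing. Then $u_i+\pi_i\le\sigma_i$.

*Retain* Consumer $i$ if $\pi_i\ge\epsilon\sigma_i/\rho$ and $\pi_i\ge\epsilon\sigma/I$. The other margins sum to at most $\epsilon W/\rho+\epsilon\sigma\le2\epsilon\Pi^*$. The retained margins therefore sum to at least $(1-3\epsilon)\Pi^*$.

Let $\Gamma$ be the geometric grid with first term $\epsilon\sigma/I$ and ratio $1+\epsilon^2$, ending at its first term that is at least $\sigma$. Then $|\Gamma|=O(\epsilon^{-2}\log(I/\epsilon))$. Round each retained $\pi_i$ up to $\hat\pi_i\in\Gamma$, and place Consumer $i$ in the *cell*

$$\left(\hat\pi_i,\ \left\lfloor u_i/(\epsilon^2\hat\pi_i)\right\rfloor\right).$$

Since $0\le u_i\le\sigma_i\le\rho\hat\pi_i/\epsilon$, the number $K$ of nonempty cells satisfies

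$$K\le|\Gamma|\,(\rho/\epsilon^3+1).\tag{3}$$

For a cell with first coordinate $\hat\pi$, let $l$ be its lowest-indexed consumer. The *offer of the cell* is $o_l$ with its margin raised to $\hat\pi$. For every $i$ in the cell, SCP gives $w_{ij}\ge w_{lj}$ for all $j$. Her surplus from this offer is thus at least

$$u_l-\epsilon^2\hat\pi\ \ge\ u_i-2\epsilon^2\hat\pi.$$

Choose any set of cells and let $M$ consist of their offers. By Lemma 2, no basket of $M$ gives Consumer $i$ more than $u_i$. By Lemma 3, under $M^\epsilon$ each consumer in a chosen cell yields at least $(1-\epsilon)(1-2\epsilon)\hat\pi_i\ge(1-3\epsilon)\pi_i$. All offers have positive margins, so no other consumer causes a loss.

Choosing all cells earns at least $(1-3\epsilon)^2\Pi^*\ge(1-6\epsilon)\Pi^*$. Together with (3) and $\rho\le H_I$, this proves (a).

For (b), take $\epsilon=1/12$, so that $K\le C\rho\log2I$ for an absolute constant $C$. If $k\ge K$, all cells together earn at least $\Pi^*/2$. Otherwise, the $k$ cells with the largest total margins earn at least $k\Pi^*/(2K)$, and Proposition 4 gives a single offer that earns at least $\rho\Pi^*/H_I$. The better of the two earns at least the geometric mean of these bounds, which is at least

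$$\Pi^*\sqrt{\frac{k}{2C\,H_I\log 2I}}.$$

Since $H_I\le\log2I$, we may take $\kappa=(2C)^{-1/2}$. ■

### A.4 Proof of Theorem 6

**Proof.** We first show that the profit of a menu can be computed in polynomial time. A surplus-maximizing basket has size below $2J$, since otherwise dropping an offer lowers its price without changing its value. For each total size $y<2J$, the knapsack recursion finds the lexicographically smallest pair (price, cost) among baskets of size $y$. Each consumer's choice can be read from this table.

Now evaluate the offers of Proposition 4, and every menu of at most $k$ offers with margins in $(1-\epsilon)\Gamma$. The latter number at most $(J|\Gamma|+1)^k$, which is $N^{O(k)}$ for fixed $\epsilon$. These candidates include the menus constructed in A.3. For the first claim, take $\epsilon=1/12$ and $k=\lceil(\log 2I/(\kappa r))^2\rceil$. For the second, choose $\epsilon\le 1/12$ with $1-6\epsilon\ge1/r$ and take $k$ from Theorem 5(a). ■

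### A.5 Proof of Lemma 7

**Proof.** If $|z|<m2^T$, then $\sum_vz_vv^e<Z$ for $e=1,\dots,4$. These four sums are therefore the last four base-$Z$ digits of $g(z)$, and $\lfloor g(z)/Z^4\rfloor=|z|$.

Suppose $g(z')=g(z)$. Then $|z'|Z^4\le g(z')<(|z|+1)Z^4$, so $|z'|<m2^T$ as well. Comparing digits gives $\sum_vz'_vv^e=\sum_vz_vv^e$ for $e=0,\dots,4$. If $z$ is supported in $\{a,b\}$, it follows that

$$\sum_vz'_v(v-a)^2(v-b)^2=0.$$

Thus $z'$ is also supported in $\{a,b\}$. The equations for $e=0,1$ then give $z'=z$. ■

### A.6 Proof of Proposition 8

**Proof.** By (1), $-U_n\le s_x(a)\le2U_n$. Since $c=3U_n$, WTP is nondecreasing. For $a$ in window $k$, the difference $s_{x+1}(a)-s_x(a)$ is $0$ if $k\le x$ and $2\mu_{x+1}$ if $k>x$. By Lemma 7, the window of $a$ is nondecreasing in $a$. Hence SCP holds.

We record two bounds. For $k\ne x$ we have $|U_x-U_k|\ge\mu_k$, so

$$s_x(a)\le U_x+\mu_x\cdot\mathbf 1[a\text{ is premium and in window }x].\tag{4}$$

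Also, $U_k<\frac43m4^{t(k)}$. For $a$ in window $k$ and any type $x$, this gives

$$s_x(a)\le U_k+\mu_k\le3m4^{t(k)}.\tag{5}$$

*Lower bound.* Let $S$ be an independent set attaining $\alpha$. For each $v\in S$, lying in group $k$, offer the size $h_kg_v$ at margin $\mu_k$. This size is premium and lies in window $k$. So if $S$ meets group $x$, type $x$ obtains surplus $U_x$ from her own offer.

A nonempty basket of size $y$ and margin $\pi>0$ gives her the surplus $s_x(\langle y\rangle)-c(y-\langle y\rangle)-\pi$. There are three cases.

- If $y$ is not useful, this is negative.
- If $y$ is useful but not premium, it is at most $U_x$.
- If $y$ is premium, Lemma 7 shows that its support lies in $S$, and so is not an edge. The support is thus a vertex of the group $k$ whose window contains $y$, and the basket consists of copies of that vertex's offer. Then $\pi\ge\mu_k$, and the surplus is at most $U_x$ by (1).

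Her own offer is therefore optimal, and she yields at least $\mu_x$. Each such type contributes at least $4^T$ in total, and no type causes a loss.

*Upper bound.* Fix any menu. For each type $x$, fix a chosen basket $B_x$ and let

$$b_x=\langle y(B_x)\rangle,\qquad \pi_x=p(B_x)-cb_x,\qquad u_x=s_x(b_x)-\pi_x\ge0.$$

Here $u_x$ is her surplus and $\pi_x\ge\pi(B_x)$. It suffices to prove $\sum_x\pi_x/\mu_x\le\alpha+23m^2$. If $b_x=0$ then $\pi_x=0$, so assume that some $b_x$ is positive. If $b_x$ has level $t$ and mass $h$, then $h\ge m2^t$, and (5) gives

$$\pi_x\le3\cdot2^th.\tag{6}$$

*Claim.* Let $b$ be a useful size of mass $h<m2^{\tau+2}$. Suppose some basket of size at least $b$ has price at most $cb+3\cdot2^\tau h$. Then every type $x$ of level $t\ge\tau+2$ satisfies

$$u_x\ge U_x-10m2^{\tau+t}.\tag{7}$$

If the support of $b$ is an edge, then also

$$u_x\ge U_x+\mu_x-14m2^{\tau+t}.\tag{8}$$

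To prove the claim, let $\lambda$ be the largest integer with $\lambda h<h_{x+1}$. Since $h<m2^t$, we have $\lambda\ge1$. The size $\lambda b$ is useful and lies in some window $k\le x$. Since $\lambda h<m2^{t+1}$, buying $\lambda$ copies of the basket costs at most $c\lambda b+6m2^{\tau+t}$. Hence $u_x\ge s_x(\lambda b)-6m2^{\tau+t}$.

From $\lambda h<h_{k+1}$ and $(\lambda+1)h\ge h_{x+1}$ we get $h_{x+1}-h_{k+1}<h$. Therefore

$$U_x-U_k=\sum_{l=k+1}^x4^{t(l)}\le2^t(h_{x+1}-h_{k+1})\le4m2^{\tau+t}.$$

As $s_x(\lambda b)\ge U_k$, this proves (7). If the support is an edge, then $s_x(\lambda b)=U_k+\mu_k$. Since $\mu_x-\mu_k\le U_x-U_k$, (8) follows.

Now let $\tau$ be the lowest level of a positive $b_x$. We divide the types by level.

- *Levels at most $\tau-2$.* Here $U_x<m4^{\tau-1}/3$. Any window $k$ of level at least $\tau$ has $U_{k-1}\ge U_x+m4^{\tau-1}$. So $s_x(a)\le2U_x-U_{k-1}<0$ on that window, and these types have $b_x=0$.
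- *Levels $\tau-1$, $\tau$ and $\tau+1$.* There are at most $3m$ such types. Each has $\pi_x\le U_x+\mu_x\le3m\mu_x$, so they contribute at most $9m^2$.
- *Levels $t\ge\tau+2$.* Call a type $x$ *served* if $b_x$ is premium and lies in window $x$. By (6), the claim applies to a purchase of level $\tau$. Then (4) and (7) give $\pi_x/\mu_x\le\mathbf 1[x\text{ is served}]+10m2^{\tau-t}$. With $m$ types per level, the last terms sum to at most $5m^2$.

It remains to account for the served types. Let $x^*$ be the first index such that the served types up to $x^*$ include either one whose support is an edge or two whose supports are adjacent vertices. The supports of the served types before $x^*$ are pairwise nonadjacent vertices from distinct groups. There are at most $\alpha$ such types. If $x^*$ does not exist, this counts all served types and we are done.

Otherwise let $\tau^*=t(x^*)$. Levels $\tau^*$ and $\tau^*+1$ contain at most $2m$ types. Suppose that level $\tau^*+2$ exists. The one or two baskets that define $x^*$ together cover a useful size whose support is an edge and whose mass is below $m2^{\tau^*+2}$. By (6), the claim applies with $\tau^*$ in place of $\tau$. Then (4) and (8) give $\pi_x/\mu_x\le14m2^{\tau^*-t}$ for every type of level $t\ge\tau^*+2$. These bounds sum to at most $7m^2$.

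Altogether, $\sum_x\pi_x/\mu_x\le9m^2+5m^2+\alpha+2m+7m^2\le\alpha+23m^2$. ■

### A.7 Proofs of Theorem 9 and Corollary 10

**Proof of Theorem 9.** We use the consistency graph of Feige et al. (1996) on random sets of clauses, as in Chalermsook et al. (2017). Consider a formula with $Q$ clauses. Let $T$ be large and let $m$ satisfy $1\le m\le T$ and $Q\le m^2T$. For each of $mT$ groups, draw $T$ clauses independently and uniformly. The vertices of a group are the assignments to the variables of its clauses that satisfy those clauses. Two vertices are adjacent if they disagree on a variable.

If the formula is satisfiable, then $\alpha=mT$. Suppose instead that every assignment violates at least $\delta Q$ clauses, and let $K=\lceil4m^2/\delta\rceil$. An independent set that meets $K$ groups extends to a full assignment. So if $\alpha\ge K$, some $K$ groups all avoid some set of at least $\delta Q$ clauses. For large $T$, the probability of this event is at most

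$$2^Q(mT)^Ke^{-\delta TK}\le2^Qe^{-\delta TK/2}\le(2/e^2)^{m^2T}<1/3.$$

Let $C=23+4/\delta$. By Proposition 8,

$$\begin{aligned}\Pi^*&\ge4^TmT&&\text{in the first case,}\\ \Pi^*&\le4^TCm^2&&\text{in the second, with probability above }2/3.\end{aligned}\tag{9}$$

The graph has at most $T^28^T$ vertices, so we may take $V=2^{5T}$. Then $Z\le2^{22T}$, and we may take $J=2^{90T}$. Since $I<2m4^T\le J$, we have $N=2^{90T}$. The instance has polynomially bounded integer data and can be built in time $2^{O(T)}$.

Suppose the algorithm in the statement exists. For $T$ above a constant $T_0$, write

$$r_T=r(2^{90T}),\qquad m(T)=\lfloor T/(2Cr_T)\rfloor.$$

We may assume that $\delta$ is rational, so that $m(T)$ is computable. Because $1\le r_T\le90\eta T$, for small $\eta$ we have $1\le1/(360C\eta)\le m(T)\le T$.

Given a large $Q$, choose the least $T>T_0$ with $m(T)^2T\ge Q$, and put $m=m(T)$. Then $T\ge Q^{1/3}$ is large. Since $r$ is nondecreasing, $m(T)\le4m(T-1)$. Minimality of $T$ now gives $m^2T\le32Q$.

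Run the algorithm on the instance, and evaluate its menu as in A.4. If the formula is satisfiable, the profit is at least $4^TmT/r_T\ge2\cdot4^TCm^2$. By (9), this distinguishes the two cases.

Since $T/r_T\le4Cm$, the logarithm of the algorithm's running time is, up to an additive constant, at most

$$\eta\,(90T)^3/r_T^2\le16\cdot90^3C^2\eta\,m^2T=O(\eta Q).$$

Also $T\le32Q/m^2=O(\eta^2Q)$. So the whole procedure, including construction and evaluation, takes time $2^{O(\eta Q)}$. The hidden constant depends only on $\delta$, apart from the time spent evaluating $r$.

That dependence can be removed. Instead of computing $(m,T)$, try every pair with $1\le m\le T$, $Q\le m^2T\le32Q$ and $m\ge1/(360C\eta)$, stopping each run at the time bound above. Accept if some run returns a menu with profit above $4^TCm^2$. There are polynomially many pairs, and each accepts wrongly with probability at most $(2/e^2)^Q$. For sufficiently small $\eta$, depending only on $\delta$ and $\gamma$, this contradicts Gap-ETH. ■

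**Proof of Corollary 10.** For the first claim, use A.4 with $k=\lceil(\kappa\beta)^{-2}\rceil$. For the second, suppose an algorithm has ratio $o(\log I)$ and takes time $O(N^a)$ on the instances above. Choose a rational $\beta\in(0,\eta]$ with $\eta/\beta^2\ge a$. For large $N$, its ratio is at most $r(N)=\max\{1,\beta\lfloor\log N\rfloor\}$. This contradicts Theorem 9. ■

### A.8 Proof of Theorem 11

**Proof.** We reduce from maximum independent set. Take a graph on $\{1,\dots,n\}$ with independence number $\alpha$, and introduce an extra index $0$. For $0\le v\le n$, let $z_v=v+(2n+1)v^2$. As in the construction of Erdős and Turán (1941), $z_v+z_{v'}$ determines the unordered pair $\{v,v'\}$, because it determines $v+v'$ and $v^2+v'^2$. Put

$$D=z_n,\quad L=4D+1,\quad b_v=3D+z_v,\quad q_v=2D-z_v,\quad d_v=Lb_v+q_v.$$

A consumer of type $(d,e)$ has WTP $7\min\{j,d\}-e\cdot\mathbf 1[j\ge d]$. Table 2 lists the types. In it, $F_0$ is the sum of the maximum WTP of all consumers in the first two rows, and $F_1$ is the same sum over the first three rows.

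Table 2: Consumers in the reduction

| Consumer | Type $(d,e)$ | Number | Base payment |
|---|---|---|---|
| Vertex $v\ge1$ | $(d_v,1)$ | $1$ | $7(d_v-1)-2b_v$ |
| Edge $vv'$ | $(d_v+d_{v'},0)$ | $6$ | $7(d_v+d_{v'})-2(b_v+b_{v'})-1$ |
| Vertex $0$ | $(d_0,1)$ | $F_0$ | $7d_0-2b_0-1$ |
| Anchor | $(L,2)$ | $F_1$ | $7L-2$ |

Let $J$ be the largest $d$, and note that $J<9DL$. Each WTP is concave. The values of $d$ are distinct across types, and ordering by $d$ gives SCP. All numbers are polynomial in $n$. Let $\Theta$ be the sum of the base payments of all consumers. We show that $\Pi^*=\Theta+6\alpha$.

*Upper bound.* If the anchors receive fewer than $L$ goods, each pays at least 5 less than her base payment. By the choice of $F_1$, the profit is then at most $\Theta$. So assume some basket $B$ has size at least $L$ and price at most $7L-2$.

Buying $b_v$ copies of $B$ gives Vertex $v$ a surplus of at least $2b_v$. She therefore pays at most $7d_v-2b_v-1$ if she receives at least $d_v$ goods. Otherwise this bound falls by 6. By the choice of $F_0$, we may assume that Vertex 0 receives at least $d_0$ goods. Let $S$ be the set of $v\ge1$ who receive at least $d_v$.

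Consider Edge $vv'$, and write $b=b_v+b_{v'}$. She can buy the basket of Vertex 0 and $b-b_0$ copies of $B$. Since $q_0\le q_v+q_{v'}$, this gives surplus at least $2b+1$, so she pays at most her base payment. If $v,v'\in S$, their two baskets give her surplus at least $2b+2$, and she pays at least 1 less. With $E(S)$ denoting the edges inside $S$, the profit is at most $\Theta+6(|S|-|E(S)|)\le\Theta+6\alpha$.

*Lower bound.* Let $S$ be a maximum independent set. Offer $(1,7)$, $(L,7L-2)$, and the *vertex offers* $(d_v,7d_v-2b_v-1)$ for $v\in S\cup\{0\}$. Call $7y(B)-p(B)$ the *saving* of a basket $B$.

A basket of size $y$ saves at most $2y/L+y/(3DL)$. For type $(d,e)$ and $y=d+k$ with $k\ge1$, this is below $2\lfloor d/L\rfloor+5+k$. Her surplus is then below $2\lfloor d/L\rfloor-e$, which she can obtain by buying exactly $d$ goods through the first two offers. So nobody buys more than her $d$.

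Consider a basket of size at most $Lb+q<9DL$, where $0\le q<L$. It contains $\nu\le2$ vertex offers. It saves $2b'+\nu$, where $b'\le b$ is the sum of their $b_v$ plus the number of offers of size $L$. A saving above $2b$ requires $b'=b$. In that case its vertex offers satisfy

$$\sum b_v\le b\qquad\text{and}\qquad\sum q_v\le q.\tag{10}$$

For Vertex $v$ and size at most $d_v$, (10) permits only one copy of her own offer. For size at most $d_v-1$, it permits no vertex offer. Her maximum surplus is therefore $2b_v$. She attains it by buying $d_v-1$ goods through the first two offers. If $v\in S\cup\{0\}$, she also attains it through her own offer, which costs 6 more.

For Edge $vv'$, two vertex offers satisfying (10) must have $z$-values summing to $z_v+z_{v'}$. They would be the offers of $v$ and $v'$, which are not both present. Her largest saving is thus $2(b_v+b_{v'})+1$. She attains it at size $d_v+d_{v'}$, using the offer of Vertex 0 and the first two offers.

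The anchors have maximum surplus 0 and pay $7L-2$. Since ties favor the vendor, the profit is at least $\Theta+6\alpha$. ■

### A.9 Proof of Theorem 12

**Proof.** *Running time.* The credits in a band depend only on its offers and its reference offer, and can be computed as in A.4. The same data determine the next reference offer. Maximizing total credit is thus a longest-path problem in an acyclic graph whose nodes are pairs (band, reference offer) and whose arcs are choices of offers for one band. For fixed $\epsilon$, this graph has polynomial size.

*Profit is at least credit.* Let $A$ be admissible. Its margins are positive, so consumers without credit cause no loss under $A^\epsilon$. For any other Consumer $i$, let $o$ attain her credit in the highest band where that credit is positive, and write $p=p(o)$. Her credits in lower bands sum to at most $(\epsilon^2+\epsilon^4+\cdots)p\le\epsilon p$. Her total credit is therefore at most $\pi(o)-3\epsilon p$.

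Let $B$ be her choice under $A^\epsilon$. If $B$ contains an offer from a higher band, the vendor earns at least $(1-\epsilon)\,\epsilon\cdot p/\epsilon^2\ge p$, which suffices.

Otherwise, replace the part of $B$ from lower bands by the fewest copies of the reference offer whose total size is at least as large. The reference offer has the lowest unit price. So the price under $A$ rises by at most the price of one copy, which is at most $\epsilon^2p$. Since she accepts $o$, we get $u_i(o)\ge u_i(B)-2\epsilon^2p$. By Lemma 3, the vendor earns at least $(1-\epsilon)(\pi(o)-2\epsilon p)\ge\pi(o)-3\epsilon p$.

*Some admissible menu has large credit.* Let $M$ be any menu, and write $R=R(M)$. If $\Pi(M)\le\sigma$, the single offer suffices. So assume $\sigma<\Pi(M)\le R$. Apply Lemma 2 and write $o_i=(j_i,p_i)$.

Discard the consumers with $p_i<\epsilon\sigma/I$ and those with $\pi(o_i)<\epsilon p_i$. Round each remaining price up to a grid price $\hat p_i$, and discard the consumers whose $\hat p_i$ lies in a deleted run. Each of the first two steps removes a total margin of at most $\epsilon R$. By averaging, so does the third for some shift.

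Group the remaining consumers by the pair $(\hat p_i,\lfloor c_{j_i}/(\epsilon\hat p_i)\rfloor)$. For each group, offer its largest size at its common price. There are at most $1/\epsilon$ groups per price and at most $L/\epsilon$ prices per band, so this menu is admissible.

The offer of her group gives Consumer $i$ a surplus of at least $u_i-\epsilon^2\hat p_i$. By Lemma 2, no basket gives her more than $u_i$, so she accepts it. Its cost exceeds $c_{j_i}$ by at most $\epsilon\hat p_i$. Her credit is therefore at least

$$\pi(o_i)-5\epsilon\hat p_i\ge\pi(o_i)-7\epsilon p_i.$$

Summing gives a total credit of at least $\Pi(M)-10\epsilon R$. ■
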